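\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{booktabs,multirow}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDe}{\bm{\Delta}}

\begin{document}
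\title{Optimal Adaptive and Dynamic Regret Bounds with One Learner Update per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive and Dynamic Regret with One Learner Update per Round}
\institute{}
\maketitle

\begin{abstract}
In this paper, we remove the running-time overhead of non-stationary online convex optimization. Previous algorithms with optimal adaptive or dynamic regret update $\Omega(\ln T)$ base learners in every round, and the faster ones have larger regret. We give two deterministic algorithms that update one base learner per round. Like online gradient descent, they use one gradient, one projection and $O(d)$ further time in every round. For convex loss functions, the regret on every interval $I$ is $O(\sqrt{|I|(1+P_I+\ln(T/|I|))})$, where $P_I$ is the path length of the competitor on $I$. None of the three terms can be dropped, and a small-loss version holds for smooth losses. For strongly convex loss functions, the regret on every interval is $O(\ln T)$, which is optimal. We also apply the first algorithm to prediction with $N$ experts and obtain $O(\sqrt{|I|\ln(NT/|I|)})$ regret on every interval in $O(N)$ time per round.
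\end{abstract}

\section{Introduction}

Online learning algorithms often run in environments that change over time, where the best fixed decision is a poor benchmark. In online convex optimization (OCO) \cite{Zinkevich}, an algorithm chooses $\bw_t$ from a convex set $\cW\subseteq\mathbb{R}^d$ at round $t\in[T]$, and then pays $\ell_t(\bw_t)$ for a convex function $\ell_t$. For an interval $I\subseteq[T]$ and competitors $\bu_t\in\cW$, the regret and the path length are
\begin{equation}
\label{eq:regret}
\Reg_I(\bu_{1:T})=\sum_{t\in I}\ell_t(\bw_t)-\sum_{t\in I}\ell_t(\bu_t),\qquad
P_I=\sum_{t,t+1\in I}\nm{\bu_{t+1}-\bu_t}.
\end{equation}
The case $I=[T]$ is the dynamic regret \cite{Zinkevich}. The case of a fixed competitor on an arbitrary interval is the (strongly) adaptive regret \cite{HazanSeshadhri,Daniely}. The algorithm knows neither $I$ nor $P_I$.

The known solutions run an ensemble of base learners, which differ in (i) their step sizes \cite{Ader}, (ii) their starting times \cite{HazanSeshadhri,Daniely,Jun}, or (iii) both \cite{ZhangLuYang}. For convex losses, $\Theta(\ln T)$ learners give $O(\sqrt{T(1+P_{[T]})})$ dynamic regret \cite{Ader} or $O(\sqrt{|I|\ln T})$ adaptive regret \cite{Jun}. For strongly convex losses, $O(aT^{1/a})$ learners give $O(a\ln T)$ adaptive regret for any $a\geq1$ \cite{HazanSeshadhri,Gyorgy,ZhangYang}. Every learner is updated in every round, so the size of the ensemble multiplies the running time.

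Lu and Hazan \cite{LuHazan} named this overhead as the main open problem of the area. They reduced it to $O(\epsilon^{-1}\ln\ln T)$, with $\tilde{O}(|I|^{(1+\epsilon)/2})$ adaptive regret. Jacobsen and Cutkosky \cite{Jacobsen} updated slow learners lazily, and obtained $O(d)$ amortized time with extra logarithmic factors in the dynamic regret. Zhao et al. \cite{Zhao} reduced the numbers of gradients and projections to one per round, but still update the whole ensemble. This leaves the following question: can the optimal bounds be attained in the running time of online gradient descent (OGD)? We prove that they can.

The aim of one update per round comes from the work of Li and Liao on online kernel selection \cite{LiLiao}. Their algorithm updates only one of several learners per round. The chosen learner receives an inflated gradient, and the squared norm of that gradient is cancelled by a negative term in the regret of the combiner, a device that originates in \cite{Agarwal}. Our analysis has a similar cancellation with a different negative term. Ours can be shared by all the learners, and the cancellation loses only a constant factor.

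For convex losses, we obtain a single bound that contains the optimal dynamic regret and the optimal adaptive regret. For strongly convex losses, we obtain $O(\ln T)$ adaptive regret. We then apply the first algorithm to prediction with expert advice. All time bounds hold in every round, without amortization. Table \ref{tab:summary} lists the results.

\begin{table}[!t]
\centering
\caption{Regret bounds and the number of base learners updated per round. The dependence on the diameter, the Lipschitz constant and the curvature is omitted. Bounds without a path length are for a fixed competitor.}
\label{tab:summary}
\begin{tabular}{l|l|l|r}
\toprule
Loss function&Reference&Regret bound&Updates\\
\midrule
\multirow{6}{*}{Convex}
&\cite{Ader}&$O(\sqrt{T(1+P_{[T]})})$ for $I=[T]$&$O(\ln T)$\\
&\cite{Jacobsen}&$\tilde{O}(\sqrt{T(1+P_{[T]})})$ for $I=[T]$&$O(1)$ amortized\\
&\cite{Jun}&$O(\sqrt{|I|\ln T})$&$O(\ln T)$\\
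&\cite{LuHazan}&$\tilde{O}(|I|^{(1+\epsilon)/2})$&$O(\epsilon^{-1}\ln\ln T)$\\
&\cite{ZhangLuYang}&$O(\sqrt{|I|(P_I+\ln T)})$&$O(\ln^2T)$\\
&Theorem \ref{thm:convex}&$O(\sqrt{|I|(1+P_I+\ln(T/|I|))})$&$1$\\
\midrule
\multirow{3}{*}{Strongly convex}
&\cite{Gyorgy,ZhangYang}&$O(a\ln T)$&$O(aT^{1/a})$\\
&\cite{HazanSeshadhri}&$O(\ln^2T)$&$O(\ln T)$\\
&Theorem \ref{thm:strong}&$O(\ln T)$&$1$\\
\midrule
\multirow{2}{*}{$N$ experts}
&\cite{Jun}&$O(\sqrt{|I|\ln(NT)})$&$O(\ln T)$ per expert\\
&Theorem \ref{thm:experts}&$O(\sqrt{|I|\ln(NT/|I|)})$&$1$ per expert\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}

Let $[T]=\{1,\ldots,T\}$, where $T\geq2$ is known. All norms are Euclidean. The set $\cW$ is closed and convex, contains the origin, and satisfies $\nm{\bw}\leq D$ for all $\bw\in\cW$. We write $\Pi_{\cW}$ for the projection onto $\cW$. For an integer $t\geq1$, let $\nu(t)$ be the largest $k$ such that $2^k$ divides $t$.

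\subsection{OCO with a Constant Number of Vector Operations}

After playing $\bw_t$, the algorithm receives a subgradient $\bg_t=\bg_t(\bw_t)$.

\begin{assumption}
\label{ass:loss}
There are known $G>0$ and $\sigma\geq0$ such that, for all $t$ and all $\bw,\bu\in\cW$,
$$
\nm{\bg_t(\bw)}\leq G,\qquad
\ell_t(\bw)-\ell_t(\bu)\leq\ip{\bg_t(\bw)}{\bw-\bu}-\frac{\sigma}{2}\nm{\bw-\bu}^2 .
$$
\end{assumption}

If $\sigma>0$, adding the inequalities for $(\bw,\bu)$ and $(\bu,\bw)$ shows that $\cW$ has diameter at most $2G/\sigma$. In Section \ref{sec:strong} we therefore take $D=2G/\sigma$.

Scalar operations, including $\exp$ and square root, have unit cost. A \textit{vector operation} is an addition, a scaling or an inner product, and costs $O(d)$. A round of OGD consists of one subgradient, one projection onto $\cW$ and $O(1)$ scalar and vector operations. We say that an algorithm \textit{runs at the cost of OGD} if each of its rounds does the same. Our algorithms store $O(\ln T)$ vectors, which are initialized once. They are deterministic, so the losses may be chosen adaptively and the competitors in hindsight.

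\subsection{The Price of Updating One Learner}
\label{sec:price}

Consider an ensemble of $\Theta(\ln T)$ copies of OGD. The regret bound of a copy with step size $\eta$ contains the variance term $\frac{\eta}{2}\sum_t\nm{\bg_t}^2$. Suppose that we visit this copy once every $b$ rounds and give it the sum of the gradients it has missed. The variance term becomes
\begin{equation}
\label{eq:inflated}
\frac{\eta}{2}\sum_{B}\Big\Vert\sum_{t\in B}\bg_t\Big\Vert^2,
\end{equation}
where $B$ ranges over the blocks between visits. This can be $b$ times larger than before. Sampling the copy with probability $1/b$ and using importance weights has the same effect in expectation. One update per round corresponds to $b=\Theta(\ln T)$. Thus plain batching multiplies the bound by $\sqrt{\ln T}$ for convex losses, and by $\ln T$ for strongly convex losses. Our task is the following.
\begin{itemize}
\item Cancel \eqref{eq:inflated} for all the learners at once, using $O(1)$ vector operations per round.
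\end{itemize}

The negative term of \cite{LiLiao} comes from increasing the learning rates of a bandit algorithm. The square root of the number of learners remains in that bound, because idle learners reveal nothing. In our problem all learners share the gradient, and we can use the identity
\begin{equation}
\label{eq:identity}
\sum_{t\in B}\Big\langle\bg_t,-\lambda\sum_{s\in B,s<t}\bg_s\Big\rangle
=\frac{\lambda}{2}\sum_{t\in B}\nm{\bg_t}^2-\frac{\lambda}{2}\Big\Vert\sum_{t\in B}\bg_t\Big\Vert^2 .
\end{equation}
A correction proportional to the unprocessed gradients therefore trades \eqref{eq:inflated} for the original variance term. The correction is linear in the gradients, so the corrections of all the learners can be kept in a single vector.

\subsection{Reduction to a Betting Game}

We first remove the constraint $\cW$. The reduction combines the surrogate gradients of \cite{CutkoskyOrabona} with the conic lifting of \cite{ABH}. A related use of such surrogates for strongly convex losses appears in \cite{YangWang}.

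Given any $(\alpha_t,\bv_t)\in\mathbb{R}\times\mathbb{R}^d$, the procedure $\textsc{Play}(\alpha_t,\bv_t)$ plays $\bw_t$, observes $\bg_t$, and returns $(\bx_t,\bh_t)$ as follows. Here $G_t\in[\nm{\bg_t},G]$ is a parameter.
\begin{enumerate}
\item If $\nm{\bv_t}<2\alpha_t$, then $\bx_t=\bv_t/\alpha_t$, $\bw_t=\Pi_{\cW}(D\bx_t)$ and $\bh_t=(\bg_t+2G_t\bo_t)/(3G)$. The vector $\bo_t$ is the unit vector in the direction $D\bx_t-\bw_t$, or zero if $D\bx_t=\bw_t$.
\item Otherwise, $\bx_t=2\bv_t/\nm{\bv_t}$, $\bw_t=\mathbf{0}$ and $\bh_t=G_t\bx_t/(2G)$. If $\bv_t=\mathbf{0}$, then $\bx_t$ is any vector of norm $2$.
\end{enumerate}

\begin{lemma}
\label{lem:play}
Under Assumption \ref{ass:loss}, we have $\nm{\bx_t}\leq2$, $\nm{\bh_t}\leq G_t/G$, and
\begin{equation}
\label{eq:nogain}
\ip{\bh_t}{\alpha_t\bx_t-\bv_t}\leq0 .
\end{equation}
For every $\bu\in\cW$, writing $\bar{\bu}=\bu/D$,
\begin{equation}
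\label{eq:sur1}
\ell_t(\bw_t)-\ell_t(\bu)\leq3GD\ip{\bh_t}{\bx_t-\bar{\bu}} .
\end{equation}
If $\sigma>0$, $D=2G/\sigma$ and $G_t=G$, then
\begin{equation}
\label{eq:sur2}
\ell_t(\bw_t)-\ell_t(\bu)\leq3GD\Big(\ip{\bh_t}{\bx_t-\bar{\bu}}-\frac19\nm{\bx_t-\bar{\bu}}^2\Big).
\end{equation}
\end{lemma}

As in coin betting \cite{OrabonaPal}, we regard $(\alpha_t,\bv_t)$ as a bet and the left side of \eqref{eq:nogain} as its gain. We will design bets that would have a positive total gain if the regret were large on some interval. By \eqref{eq:nogain}, this cannot happen.

\section{Optimal Regret Bounds for Convex Loss Functions}

In this section, we propose SLU (Single Learner Update) and show that its regret bound is optimal.

\subsection{Algorithm}

The core of SLU is a subroutine named LB (Lazy Betting). At round $t$, LB outputs a vector $\bz_t$, receives a vector $\br_t$ with $\nm{\br_t}\leq1$, and gains $\ip{\br_t}{\bz_t}$. It has learners $k=0,\ldots,K$ with parameters
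$$
K=\Big\lceil\frac12\log_2T\Big\rceil,\qquad\eta_k=2^{-k-3},\qquad\varepsilon_k=8^{k-K}.
$$
Learner $k$ holds an OGD iterate $\bth_k$ in the unit ball and a score $q_k\geq0$. Let $\bS$ and $V$ be the running sums of $\br_t$ and $\nm{\br_t}^2$, and let $\bS_k$ and $V_k$ be their values at the last update of learner $k$. The bet of this learner is
\begin{equation}
\label{eq:bet}
\bz_{t,k}=a_k\bth_k+\lambda_k(\bS-\bS_k),\quad
a_k=\varepsilon_k\eta_k\sinh q_k,\quad
\lambda_k=5\varepsilon_k\eta_k^2\cosh q_k .
\end{equation}
The second term is the correction from \eqref{eq:identity}, written for gains. LB adds up the bets:
\begin{equation}
\label{eq:pool}
\bz_t=\sum_{k=0}^K\bz_{t,k}=\bZ+\Lambda\bS,\qquad
\bZ=\sum_{k=0}^K(a_k\bth_k-\lambda_k\bS_k),\qquad
\Lambda=\sum_{k=0}^K\lambda_k .
\end{equation}
Round $t$ updates only learner $\min\{\nu(t),K\}$, which changes one summand of $\bZ$ and one of $\Lambda$. Learner $k$ waits at most $2^{k+1}=1/(4\eta_k)$ rounds for an update. Its score therefore moves by less than $1/2$ per update, and its stale coefficients remain accurate enough. The sequence $\nu(1),\nu(2),\ldots$ can be generated in constant time per element \cite{Bitner}.

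\begin{algorithm}[!t]
\caption{LB}
\label{alg:lb}
\begin{algorithmic}[1]
\Require{$T$}
\Ensure{$\bS=\bS_k=\bth_k=\mathbf{0}$ and $V=V_k=q_k=0$ for all $k$; $\bZ,\Lambda$ as in \eqref{eq:pool}}
\For{$t=1,\ldots,T$}
\State Output $\bz_t=\bZ+\Lambda\bS$ and receive $\br_t$
\State $\bS\gets\bS+\br_t$, $V\gets V+\nm{\br_t}^2$
\State Let $k=\min\{\nu(t),K\}$ and $\bR=\bS-\bS_k$
\State Compute $s=\eta_k\ip{\bR}{\bth_k}+\frac12\eta_k^2\nm{\bR}^2-4\eta_k^2(V-V_k)$
\State $q_k\gets\max\{q_k+s,0\}$, $\bth_k\gets(\bth_k+\eta_k\bR)/\max\{1,\nm{\bth_k+\eta_k\bR}\}$
\State $\bS_k\gets\bS$, $V_k\gets V$
\State Replace the $k$-th summands of $\bZ$ and $\Lambda$ by their new values
\EndFor
\end{algorithmic}
\end{algorithm}

SLU runs LB in $\mathbb{R}^{1+d}$. At round $t$, it writes $\bz_t=(\alpha_t,\bv_t)$, calls $\textsc{Play}(\alpha_t,\bv_t)$ with $G_t=\nm{\bg_t}$, and returns to LB the vector
$$
\br_t=\frac{1}{\sqrt5}\big(\ip{\bh_t}{\bx_t},-\bh_t\big).
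$$

\begin{remark}
Several ingredients of LB are known. Combining learners by adding their outputs is from \cite{CutkoskyCombine}. Using one rate for both a learner and its weight is from \cite{MetaGrad}. A weight that vanishes at score zero is used in \cite{Kapralov}, and lazy updates of slow learners in \cite{Jacobsen}. The new step is to put the inflated variance $\frac12\eta_k^2\nm{\bR}^2$ into the score, and to pay for it by the pooled correction in \eqref{eq:pool}.
\end{remark}

\subsection{Regret Bound}

We first state the guarantee of LB. The parameter $N$ equals $1$ in this section and is needed again in Section \ref{sec:experts}.

\begin{lemma}
\label{lem:lb}
Let $\Gamma_t=\sum_{\tau\leq t}\ip{\br_\tau}{\bz_\tau}$. LB ensures $\Gamma_t\geq-\frac43$ for all $t\in[T]$. Suppose further that $\Gamma_t\leq\frac43(N-1)$ for some $N\geq1$ and all $t\in[T]$. Take any interval $I$, any vectors $\{\by_t\}_{t\in I}$ in the unit ball with path length $Q$, and any $\bar{V}\in[1,T]$ with $\bar{V}\geq\sum_{t\in I}\nm{\br_t}^2$. Then
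$$
\sum_{t\in I}\ip{\br_t}{\by_t}\leq73\max\Big\{A,\sqrt{A\bar{V}}\Big\},\qquad
A=1+Q+\ln\frac{NT}{\bar{V}} .
$$
For $\bar{V}=|I|$, the right side can be replaced by $73\sqrt{A|I|}$.
\end{lemma}

\begin{theorem}
\label{thm:convex}
Let Assumption \ref{ass:loss} hold. SLU runs at the cost of OGD. For every interval $I\subseteq[T]$ and all competitors in $\cW$,
$$
\Reg_I(\bu_{1:T})\leq700\,GD\sqrt{|I|\Big(1+\frac{P_I}{D}+\ln\frac{T}{|I|}\Big)} .
$$
Suppose in addition that the losses are nonnegative and $\nm{\bg_t}^2\leq C_0\ell_t(\bw_t)$ for all $t$. Let $L_I=\sum_{t\in I}\ell_t(\bu_t)$ and $A_I=1+P_I/D+\ln T$. Then the same algorithm satisfies
$$
\Reg_I(\bu_{1:T})=O\Big(D\sqrt{C_0L_IA_I}+(GD+C_0D^2)A_I\Big).
$$
\end{theorem}

The extra condition is the usual self-bounding property of smooth losses, and SLU does not need to know $C_0$. For $I=[T]$, the first bound is $O(G\sqrt{T(D^2+DP_{[T]})})$, which matches the lower bound of \cite{Ader}. Hence the first two terms under the square root are necessary. The next theorem shows that the third is necessary as well. It is a trade-off of the kind studied in \cite{Kapralov}.

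\begin{theorem}
\label{thm:lower}
Let $\cW=[-1,1]$ and $\ell_t(w)=g_tw$ with $g_t\in\{-1,1\}$. Let $\tau\in[T]$ and $\sqrt{\tau}/2\leq R\leq\tau/2$. Suppose that, for every loss sequence and every fixed competitor, a possibly randomized algorithm has expected regret at most $C\sqrt{T}$ on $[T]$ and at most $R$ on each interval of length $\tau$. Then
$$
R^2\geq\frac{\tau}{12}\ln\frac{T}{64C^2\tau}.
$$
\end{theorem}

Theorem \ref{thm:lower} puts no limit on computation. Thus restricting an algorithm to the cost of OGD changes the worst-case bound by at most a constant factor.

\section{Optimal Regret Bound for Strongly Convex Loss Functions}
\label{sec:strong}

In this section, we assume $\sigma>0$ and set $D=2G/\sigma$ and $G_t=G$.

\subsection{Algorithm}

A logarithmic bound requires weights that can change by a constant factor in one round, even for the slowest learner. Stale weights are then inaccurate, and the correction \eqref{eq:identity} is too weak. We replace it by an exponential correction, using the following inequality.

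\begin{lemma}
\label{lem:split}
For all vectors $\bxi$ and $\bDe$,
$$
\mathrm{e}^{2\ip{\bxi}{\bDe}-\nm{\bDe}^2}\leq
\mathrm{e}^{-\nm{\bDe}^2}\big(1+2\ip{\bxi}{\bDe}\big)
+\big(1-\mathrm{e}^{-\nm{\bDe}^2}\big)\cdot\frac12\mathrm{e}^{4\nm{\bxi}^2}.
$$
\end{lemma}

We will take $\bxi$ to be the rescaled gradient sum of a block, so that the left side governs the growth of one learner's weight. The first term on the right is affine in $\bxi$ and can be pooled across learners. The factor $\frac12\mathrm{e}^{4\nm{\bxi}^2}$ is the same for every learner, so one shared bettor can earn it for all of them.

Algorithm \ref{alg:sc} uses blocks of $b=\lceil\log_2T\rceil$ rounds. Block $j\geq0$ consists of rounds $jb+1,\ldots,(j+1)b$. Its anchor $\bmm$ is the mean of $\bx_t$ over block $j-1$, where $\bx_t=\mathbf{0}$ for $t\leq0$. There are three components.
\begin{itemize}
\item A bettor with wealth $F$ controls the regret against the anchor.
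\item Learners $k=1,\ldots,b$, with weights $\pi_k$, control the regret of the anchor against the competitor. Learner $k$ keeps a running mean $\bth_k$ with count $n_k$. It restarts every $2^k$ blocks from the mean of the recent points $\bx_t$. At every second restart it hands its weight to learner $k+1$.
\item The shared bettor has wealth $\Psi$. It is a variant of the Krichevsky--Trofimov bettor \cite{OrabonaPal}, restarted in each block.
\end{itemize}
The dyadic restarts follow \cite{Gyorgy,Daniely}, and the regular injection of fresh weight follows \cite{Herbster}.

\begin{algorithm}[!t]
\caption{One copy of SLU-SC}
\label{alg:sc}
\begin{algorithmic}[1]
\Require{$b=\lceil\log_2T\rceil$, $c=1/64$, $\gamma=c^2b/8$}
\Ensure{$F=0$; $\pi_1=1$ and $\pi_k=0$ for $k\geq2$; $\bth_k=\mathbf{0}$ and $n_k=2^{k-1}$ for $k\in[b]$}
\For{$j=0,1,\ldots$}
\State Let $\bmm$ be the mean of $\bx_t$ over block $j-1$, and set $F\gets F+1$
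\If{$j$ is positive and even}
\State With $\nu=\nu(j)$, set $(\pi_1,\ldots,\pi_\nu)\gets(1,\pi_1,\ldots,\pi_{\nu-1})+(0,\ldots,0,\pi_\nu)$ \label{ln:carry}
\State $\forall k\leq\nu$, set $n_k\gets2^{k-1}$ and $\bth_k\gets$ the mean of $\bx_t$ over the last $n_k$ blocks
\EndIf
\State $\forall k\in[b]$, let $\varphi_k=\frac{n_k}{n_k+2}\exp(-\gamma\nm{\bmm-\bth_k}^2)$
\State $\bZ\gets\frac{c}{8}\sum_k\pi_k\varphi_k(\bmm-\bth_k)$, $\Lambda\gets\sum_k\pi_k(1-\varphi_k)$, $\Psi\gets1$, $\bH\gets\mathbf{0}$ \label{ln:pool}
\For{$i=1,\ldots,b$, with $t=jb+i$}
\State Let $\bz_t=\bZ+\frac{\Lambda\Psi}{2(b+i)}\bH$
\State $(\bx_t,\bh_t)\gets\textsc{Play}(cF,\,cF\bmm-\bz_t)$
\State $F\gets F(1+c\ip{\bh_t}{\bx_t-\bmm})$, $\Psi\gets\Psi\big(1+\frac{\ip{\bh_t}{\bH}}{2(b+i)}\big)$
\State $\bH\gets\bH+\bh_t$
\EndFor
\State Let $\bze=\bmm-\bH/(2cb)$
\For{$k=1,\ldots,b$}
\State Compute $s_k=\gamma\big(\nm{\bmm-\bze}^2-\frac{n_k}{n_k+1}\nm{\bth_k-\bze}^2\big)$
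\State $\pi_k\gets\frac{n_k+1}{n_k+2}\mathrm{e}^{s_k}\pi_k$, $\bth_k\gets\frac{n_k\bth_k+\bze}{n_k+1}$, $n_k\gets n_k+1$ \label{ln:update}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A round inside a block takes $O(1)$ vector operations. The work between two blocks can be done in one pass over $k=1,\ldots,b$. The pass updates learner $k$, exchanges its weight and restarts it if required, and adds its terms to $\bZ$ and $\Lambda$. For the restarts, learner $k$ stores the prefix sum of the $\bx_t$ whenever $2^{k-1}$ divides $j$. Each learner thus takes $O(1)$ vector operations.

To spread this pass over time, we run two independent copies of Algorithm \ref{alg:sc}. They take turns playing for $b$ rounds, and each counts only its own rounds. While one copy plays, the other performs its pass at a rate of one learner per round. We call the resulting algorithm SLU-SC.

\subsection{Regret Bound}

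\begin{theorem}
\label{thm:strong}
Let Assumption \ref{ass:loss} hold with $\sigma>0$. SLU-SC runs at the cost of OGD. For every interval $I\subseteq[T]$ and every $\bu\in\cW$,
$$
\sum_{t\in I}\ell_t(\bw_t)-\sum_{t\in I}\ell_t(\bu)=O\Big(\frac{G^2}{\sigma}\ln T\Big).
$$
\end{theorem}

The static regret is already $\Omega(\frac{G^2}{\sigma}\ln T)$ in the worst case \cite{ABRT}, so this order is optimal. The algorithms in \cite{HazanSeshadhri,Gyorgy,ZhangYang} reach it only with $T^{\Omega(1)}$ learners. Batching them down to one update per round, as in Section \ref{sec:price}, gives $O(\ln^3T)$.

\section{Application to Prediction with Expert Advice}
\label{sec:experts}

There are now $N\geq2$ experts. At round $t$, the algorithm chooses a distribution $\mathbf{p}_t$ on $[N]$ and then observes $\bm{\ell}_t\in[0,1]^N$. Let $\delta_{t,i}=\ip{\mathbf{p}_t}{\bm{\ell}_t}-\ell_{t,i}$. Using Theorem \ref{thm:convex} on the simplex would cost a factor $\sqrt{N}$. We avoid it by applying LB to each expert separately.

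\subsection{Algorithm}

We run $N$ one-dimensional copies of LB, with outputs $z_{t,1},\ldots,z_{t,N}$. The distribution is $p_{t,i}\propto\max\{z_{t,i},0\}$, or uniform if no output is positive. Copy $i$ receives
$$
r_{t,i}=\delta_{t,i}\quad\text{if }z_{t,i}>0,\qquad
r_{t,i}=\max\{\delta_{t,i},0\}\quad\text{otherwise}.
$$
We call this algorithm SLU-E.

\subsection{Regret Bound}

\begin{theorem}
\label{thm:experts}
SLU-E takes $O(N)$ time in every round. For an interval $I$ and an expert $i$, let $V_{I,i}=\max\{1,\sum_{t\in I}\delta_{t,i}^2\}$ and $A=1+\ln(NT/V_{I,i})$. Then
$$
\sum_{t\in I}\delta_{t,i}\leq73\min\left\{A+\sqrt{AV_{I,i}},\ \sqrt{|I|\Big(1+\ln\frac{NT}{|I|}\Big)}\right\}.
$$
For every $M$, the regret against any sequence of experts with $M$ constant pieces is at most $73\sqrt{MT(1+\ln(NM))}$.
\end{theorem}

\subsection{Comparison With Previous Results}

Fixed Share \cite{Herbster} also takes $O(N)$ time, but its learning rate is tuned to one interval length or one number of switches. The algorithms in \cite{Daniely,Jun} handle all intervals in $O(N\ln T)$ time per round, and the better of their bounds is $O(\sqrt{|I|\ln(NT)})$. SLU-E attains this bound in time proportional to that of reading the loss vector. It also gives, on every interval, a second-order bound of the type introduced in \cite{Gaillard}.

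\section{Conclusion}

We have shown that optimal adaptive and dynamic regret for convex losses, and optimal adaptive regret for strongly convex losses, can be attained at the cost of OGD. This settles the question of running-time overhead in these cases. Both algorithms update one learner per round, and cancel the resulting variance with a negative term that the learners share.

The results concern time and not memory. We store $O(\ln T)$ vectors, more than the algorithm of \cite{LuHazan}. Our constants are large, and we have not evaluated the algorithms empirically. For exp-concave losses, we do not know whether optimal adaptive regret is possible at the cost of a single online Newton step.

\appendix

\section{Proof of Lemma \ref{lem:play}}

The bounds on $\nm{\bx_t}$ and $\nm{\bh_t}$ follow from the definitions. We treat the two cases of \textsc{Play} in turn and drop the index $t$ from the vectors.

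\paragraph{The first case.} Here $\alpha_t\bx=\bv$, so \eqref{eq:nogain} holds. Let $\rho=\nm{D\bx-\bw}$. Since $\mathbf{0}\in\cW$, we have $\rho\leq2D$. The optimality condition of the projection gives $\ip{\bo}{\bw-\bu}\geq0$, and hence $\ip{\bo}{D\bx-\bu}\geq\rho$. Also $\ip{\bg}{D\bx-\bw}\geq-G_t\rho$. Therefore
$$
3GD\ip{\bh}{\bx-\bar{\bu}}=\ip{\bg+2G_t\bo}{D\bx-\bu}\geq\ip{\bg}{\bw-\bu}+G_t\rho,
$$
which proves \eqref{eq:sur1}. In the strongly convex case, $\sigma/2=G/D$ and $G\rho\geq G\rho^2/(2D)$. Thus
$$
\ell_t(\bw)-\ell_t(\bu)\leq3GD\ip{\bh}{\bx-\bar{\bu}}-\frac{G}{D}\Big(\frac{\rho^2}{2}+\nm{\bw-\bu}^2\Big).
$$
By the Cauchy--Schwarz inequality, $D^2\nm{\bx-\bar{\bu}}^2\leq(\rho+\nm{\bw-\bu})^2\leq3(\rho^2/2+\nm{\bw-\bu}^2)$. This proves \eqref{eq:sur2}.

\paragraph{The second case.} We have $\ip{\bh}{\alpha_t\bx-\bv}=\frac{G_t}{G}(2\alpha_t-\nm{\bv})\leq0$. Let $\beta=\ip{\bx/2}{\bar{\bu}}\in[-1,1]$. The instantaneous regret is at most $G_tD$, while the right side of \eqref{eq:sur1} is $3G_tD(2-\beta)\geq3G_tD$. Since $\nm{\bx-\bar{\bu}}^2\leq5-4\beta$, the right side of \eqref{eq:sur2} is at least $3GD(13-5\beta)/9\geq GD$. \qed

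\section{Proof of Lemma \ref{lem:lb}}

The updates of learner $k$ divide $[T]$ into \textit{$k$-blocks} of at most $1/(4\eta_k)$ rounds. A $k$-block is \textit{complete} if it ends with an update of learner $k$. Only the last one can be incomplete.

Fix $k$, to be chosen at the end. Let $B_1,\ldots,B_m$ be the complete $k$-blocks contained in $I$, and let $s_j$ be the value of $s$ computed at the end of $B_j$. We write
$$
\sum_{t\in I}\ip{\br_t}{\by_t}
=\underbrace{\frac{1}{\eta_k}\sum_{j=1}^ms_j}_{\Xi_1}
+\underbrace{\sum_{t\in I}\ip{\br_t}{\by_t}-\frac{1}{\eta_k}\sum_{j=1}^ms_j}_{\Xi_2}.
$$

\subsection{Analyzing $\Xi_1$}

We bound the scores of all learners by a potential argument. Consider any learner and drop its index from $\eta,\varepsilon,q,\bth$. Let $B$ be one of its blocks, or an initial part of one. The values $q$ and $\bth$ are constant during $B$. Put
$$
\bR=\sum_{t\in B}\br_t,\qquad
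\rho=\eta\nm{\bR}\leq\frac14,\qquad
\omega=\eta^2\sum_{t\in B}\nm{\br_t}^2\leq\frac{\eta}{4}\leq\frac{1}{32}.
$$
By \eqref{eq:identity} and \eqref{eq:bet}, the gain of the learner on $B$ equals $\varepsilon\,\mathcal{G}(B)$, where
\begin{equation}
\label{eq:gain}
\mathcal{G}(B)=\eta\ip{\bR}{\bth}\sinh q+\frac52(\rho^2-\omega)\cosh q .
\end{equation}
In particular,
\begin{equation}
\label{eq:partial}
\mathcal{G}(B)\geq-\Big(\frac14+\frac{5}{64}\Big)\cosh q\geq-\frac13\cosh q .
\end{equation}

Now let $B$ be complete. Then $s=\eta\ip{\bR}{\bth}+\rho^2/2-4\omega$, and the new score is $q'=\max\{q+s,0\}$. We have $|s|\leq\frac98\rho+4\omega\leq\frac{13}{32}$, so $\mathrm{e}^{|s|}\leq1.51$ and
$$
\frac12s^2\mathrm{e}^{|s|}\leq1.51\Big(\frac{81}{64}\rho^2+16\omega^2\Big)\leq2\rho^2+\omega .
$$
The function $x\mapsto\cosh(\max\{x,0\})$ is continuously differentiable. On $[q-|s|,q+|s|]$, its derivative is Lipschitz with constant $\mathrm{e}^{|s|}\cosh q$. Hence
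\begin{align}
\cosh q'-\cosh q
&\leq s\sinh q+(2\rho^2+\omega)\cosh q\nonumber\\
&\leq\eta\ip{\bR}{\bth}\sinh q+\Big(\frac52\rho^2+\omega\Big)\cosh q-4\omega\sinh q\nonumber\\
&=\mathcal{G}(B)+\omega\Big(\frac72\cosh q-4\sinh q\Big)\leq\mathcal{G}(B)+4\omega .
\label{eq:step}
\end{align}
The equality uses \eqref{eq:gain}, and this is where the inflated variance $\rho^2$ cancels. The last step uses $\cosh q-\sinh q\leq1$.

Fix a round $t$, and let $q_0,\ldots,q_K$ be the scores at its end. For each learner $l$, sum \eqref{eq:step} over its blocks completed so far, and apply \eqref{eq:partial} to the remaining rounds. This gives
$$
\varepsilon_l(\cosh q_l-1)\leq\sum_{\tau\leq t}\ip{\br_\tau}{\bz_{\tau,l}}+\frac{\varepsilon_l}{3}\cosh q_l+4\varepsilon_l\eta_l^2T .
$$
We have $\sum_l\varepsilon_l\leq\frac87$ and $4T\sum_l\varepsilon_l\eta_l^2=\frac{T}{16\cdot4^K}\sum_l2^{l-K}\leq\frac18$. Summing over $l$, we obtain
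\begin{equation}
\label{eq:potential}
\frac23\sum_{l=0}^K\varepsilon_l\cosh q_l\leq\Gamma_t+\frac43 .
\end{equation}
This proves $\Gamma_t\geq-\frac43$. If $\Gamma_t\leq\frac43(N-1)$ for all $t$, then \eqref{eq:potential} gives $q_k\leq\ln(4N/\varepsilon_k)$ at all times. Each update satisfies $s\leq q'-q$, and scores are nonnegative. Therefore
$$
\Xi_1\leq\frac{\ln(4N)+3(K-k)\ln2}{\eta_k}.
$$

\subsection{Analyzing $\Xi_2$}

Write $\eta=\eta_k$. The rounds of $I$ outside $B_1,\ldots,B_m$ lie in at most two $k$-blocks, and contribute at most $1/(2\eta)$. Let $\hat{\by}_j$ be the value of $\by_t$ in the first round of $B_j$. Since $|B_j|\leq1/(4\eta)$,
$$
\sum_{j=1}^m\sum_{t\in B_j}\ip{\br_t}{\by_t-\hat{\by}_j}\leq\frac{Q}{4\eta}.
$$
Let $\bR_j=\sum_{t\in B_j}\br_t$. Let $\bth^{j}$ and $\bth^{j+1}$ be the iterates before and after the update at the end of $B_j$. The projection onto the unit ball gives $\nm{\bth^{j+1}-\hat{\by}_j}\leq\nm{\bth^j+\eta\bR_j-\hat{\by}_j}$. Squaring and using the definition of $s_j$, we obtain
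$$
\eta\ip{\bR_j}{\hat{\by}_j}-s_j\leq4\eta^2\sum_{t\in B_j}\nm{\br_t}^2
+\frac{\nm{\bth^j-\hat{\by}_j}^2-\nm{\bth^{j+1}-\hat{\by}_j}^2}{2}.
$$
For $m\geq1$, the sum of the last term over $j$ is
$$
\frac{\nm{\bth^1}^2-\nm{\bth^{m+1}}^2}{2}+\ip{\bth^{m+1}}{\hat{\by}_m}-\ip{\bth^1}{\hat{\by}_1}
+\sum_{j=2}^m\ip{\bth^j}{\hat{\by}_{j-1}-\hat{\by}_j}\leq\frac52+Q .
$$
Altogether, for every $m\geq0$,
$$
\Xi_2\leq\frac{3+\frac54Q}{\eta_k}+4\eta_k\bar{V}.
$$

\subsection{Combining $\Xi_1$ with $\Xi_2$}

For every $k\in\{0,\ldots,K\}$, we have shown that
$$
\sum_{t\in I}\ip{\br_t}{\by_t}\leq2^{k+3}\Big(3+\frac54Q+\ln(4N)+3(K-k)\ln2\Big)+2^{-k-1}\bar{V}.
$$
Let $k$ be the largest nonnegative integer with $4^kA\leq\bar{V}$, or $k=0$ if there is none. Then $k\leq K$, because $A\geq1$ and $\bar{V}\leq4^K$. In both cases,
$$
2^kA\leq\max\Big\{A,\sqrt{A\bar{V}}\Big\},\qquad4^{k+1}A>\bar{V}.
$$
The second inequality gives $2^{-k-1}\bar{V}\leq\sqrt{A\bar{V}}$. Together with $4^K<4T$, it also gives $3(K-k)\ln2\leq\frac32\ln(16AT/\bar{V})$. The expression in parentheses is therefore at most
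$$
3+\ln4+\frac32\ln16+\frac32(A-1)+\frac32\ln A\leq9+3(A-1)\leq9A .
$$
This proves the bound $73\max\{A,\sqrt{A\bar{V}}\}$. Finally, let $\bar{V}=|I|$. If $A\leq|I|$, the maximum equals $\sqrt{A|I|}$. Otherwise the sum is at most $|I|\leq\sqrt{A|I|}$. \qed

\section{Proof of Theorem \ref{thm:convex}}

The running time follows from Algorithm \ref{alg:lb} and the definition of \textsc{Play}. By Lemma \ref{lem:play},
$$
\nm{\br_t}\leq\nm{\bh_t}\leq\frac{\nm{\bg_t}}{G}\leq1,\qquad
\ip{\br_t}{\bz_t}=\frac{\ip{\bh_t}{\alpha_t\bx_t-\bv_t}}{\sqrt5}\leq0 .
$$
Thus Lemma \ref{lem:lb} applies with $N=1$. The vectors $\by_t=(1,\bu_t/D)/\sqrt2$ lie in the unit ball and have path length at most $P_I/D$. By \eqref{eq:sur1},
$$
\Reg_I(\bu_{1:T})\leq3\sqrt{10}\,GD\sum_{t\in I}\ip{\br_t}{\by_t}.
$$
Taking $\bar{V}=|I|$ proves the first statement, since $3\sqrt{10}\cdot73<700$.

For the second statement, let $X=\Reg_I(\bu_{1:T})$. We may assume $X>0$. Take $\bar{V}=\max\{1,\sum_{t\in I}\nm{\bg_t}^2/G^2\}$. Then $\bar{V}\leq1+C_0(L_I+X)/G^2$ and $A\leq A_I$. Hence
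$$
X\leq1400\,GDA_I+700\,D\sqrt{C_0A_IL_I}+700\,D\sqrt{C_0A_IX}.
$$
The last term is at most $\frac12X+\frac12\cdot700^2C_0D^2A_I$, and the claim follows. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $\mu=R/\tau\leq1/2$. Under $\mathbb{P}_0$, the $g_t$ are independent with mean $\mu$. Choose $\lfloor T/\tau\rfloor\geq T/(2\tau)$ disjoint intervals of length $\tau$. For one such interval $J$, let $\mathbb{P}_J$ be the same distribution except that the mean is $-\mu$ on $J$. Put $Y_J=\frac{1}{2\tau}\sum_{t\in J}(w_t+1)\in[0,1]$.

Under $\mathbb{P}_J$, the expected regret on $J$ against $u=1$ equals $2\mu\tau\,\mathbb{E}_J[1-Y_J]$. It is at most $R=\mu\tau$, so $\mathbb{E}_J[Y_J]\geq1/2$. Moreover,
$$
\mathrm{KL}(\mathbb{P}_J\Vert\mathbb{P}_0)=\tau\mu\ln\frac{1+\mu}{1-\mu}\leq3\tau\mu^2 .
$$
We apply the data processing inequality to a coin with bias $Y_J$. The binary relative entropy satisfies $\mathrm{kl}(p,p')\geq p\ln(1/p')-\ln2$. It follows that $\mathbb{E}_0[Y_J]\geq\frac14\exp(-6R^2/\tau)$.

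Under $\mathbb{P}_0$, every round has nonnegative expected regret against $u=-1$, and the interval $J$ contributes $2R\,\mathbb{E}_0[Y_J]$. Using $R\geq\sqrt{\tau}/2$, we obtain
$$
C\sqrt{T}\geq\frac{T}{2\tau}\cdot\frac{R}{2}\exp\Big(-\frac{6R^2}{\tau}\Big)\geq\frac{T}{8\sqrt{\tau}}\exp\Big(-\frac{6R^2}{\tau}\Big).
$$
Taking logarithms gives the theorem. \qed

\section{Proof of Lemma \ref{lem:split}}

Let $x=2\ip{\bxi}{\bDe}$, $p=4\nm{\bxi}^2$ and $q=\nm{\bDe}^2$. Then $x^2\leq pq$ and $|x|\leq(p+q)/2$. For $a\geq0$, we have $a\leq2\sinh(a/2)$, that is, $a\mathrm{e}^{a/2}\leq\mathrm{e}^a-1$. Therefore
$$
\mathrm{e}^x-1-x\leq\frac{x^2}{2}\mathrm{e}^{|x|}\leq\frac12\,p\mathrm{e}^{p/2}\cdot q\mathrm{e}^{q/2}\leq\frac12\mathrm{e}^{p}(\mathrm{e}^q-1).
$$
Multiplying by $\mathrm{e}^{-q}$ gives the lemma. \qed

\section{Proof of Theorem \ref{thm:strong}}

The running time was established in Section \ref{sec:strong}. The rounds of $I$ played by one copy form an interval in that copy's own time. It is therefore enough to bound the regret of Algorithm \ref{alg:sc} on an interval, at the price of a factor $2$. Throughout, $\nm{\bh_t}\leq1$ and $\nm{\bx_t}\leq2$. We will use $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$.

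\subsection{Bounding the total wealth}

\begin{lemma}
\label{lem:shared}
At the end of a block of $b$ rounds, $\Psi\geq\frac12\exp(\nm{\bH}^2/(8b))$.
\end{lemma}

\begin{proof}
Number the rounds of the block by $i=1,\ldots,b$, and let $\bH_i$ and $\Psi_i$ be the values after round $i$. Put $\beta_i=1/(4(b+i))$, so that $\beta_i+4\beta_i^2\leq\beta_{i-1}$. We have $\Psi_i=\Psi_{i-1}(1+x)$, where
$$
x=2\beta_i\ip{\bh_i}{\bH_{i-1}}\geq\beta_i\big(\nm{\bH_i}^2-\nm{\bH_{i-1}}^2-1\big),\qquad
|x|\leq2\beta_i\nm{\bH_{i-1}}\leq\frac14 .
$$
Hence $\ln\Psi_i-\ln\Psi_{i-1}\geq\beta_i\nm{\bH_i}^2-\beta_{i-1}\nm{\bH_{i-1}}^2-\beta_i$. Summing over $i$ gives $\ln\Psi_b\geq\nm{\bH_b}^2/(8b)-1/4$. \qed
\end{proof}

\begin{lemma}
\label{lem:wealth}
After the updates that follow any block of $b$ rounds, $F+\sum_k\pi_k\leq2T$. All these quantities are nonnegative.
\end{lemma}

\begin{proof}
Nonnegativity holds because $|c\ip{\bh_t}{\bx_t-\bmm}|\leq1/16$. Fix a block. Unprimed symbols $F,\pi_k,\bth_k,n_k$ denote the values at line \ref{ln:pool}, and $F',\pi_k'$ denote the values after line \ref{ln:update}. The symbols $\bH$ and $\Psi$ denote their final values in the block.

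Fix $k$ and let $n=n_k$, $\bxi=\sqrt{\gamma}(\bmm-\bze)$ and $\bDe=\sqrt{\gamma}(\bmm-\bth_k)$. The definitions of $\gamma$ and $\bze$ give
$$
4\nm{\bxi}^2=\frac{\nm{\bH}^2}{8b},\qquad2\ip{\bxi}{\bDe}=\frac{c}{8}\ip{\bH}{\bmm-\bth_k},
$$
and
$$
s_k=\frac{1}{n+1}\nm{\bxi}^2+\frac{n}{n+1}\big(2\ip{\bxi}{\bDe}-\nm{\bDe}^2\big).
$$
By Lemma \ref{lem:shared}, $\mathrm{e}^{\nm{\bxi}^2}\leq\mathrm{e}^{4\nm{\bxi}^2}\leq2\Psi$. The convexity of the exponential function and Lemma \ref{lem:split} now give
\begin{align*}
\frac{n+1}{n+2}\mathrm{e}^{s_k}
&\leq\frac{\mathrm{e}^{\nm{\bxi}^2}+n\,\mathrm{e}^{2\ip{\bxi}{\bDe}-\nm{\bDe}^2}}{n+2}\\
&\leq\varphi_k\Big(1+\frac{c}{8}\ip{\bH}{\bmm-\bth_k}\Big)+(1-\varphi_k)\Psi .
\end{align*}
We multiply by $\pi_k$ and sum over $k$. With $t$ ranging over the block, this yields
$$
\sum_k\pi_k'-\sum_k\pi_k\leq\ip{\bH}{\bZ}+\Lambda(\Psi-1)=\sum_t\ip{\bh_t}{\bz_t}.
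$$
Let $F_t$ be the value of $F$ at the start of round $t$. Inequality \eqref{eq:nogain} reads
$$
cF_t\ip{\bh_t}{\bx_t-\bmm}+\ip{\bh_t}{\bz_t}\leq0 .
$$
The first term is the increment of $F$ in round $t$. Hence $F'+\sum_k\pi_k'\leq F+\sum_k\pi_k$.

The total therefore grows only at the start of a block. It grows by $1$ through $F$, and by at most $1$ through line \ref{ln:carry} or the initialization. There are at most $T$ blocks. \qed
\end{proof}

We now decompose the regret. By Assumption \ref{ass:loss}, the regret of a single round is at most $G^2/(2\sigma)$. If $I$ contains no full block with an even index, then $|I|<3b$ and we are done. Otherwise, let $j_0$ be the first even index and $j_1$ the last index of a full block in $I$. Let $I'$ be the union of blocks $j_0,\ldots,j_1$. Fewer than $3b$ rounds of $I$ lie outside $I'$.

Let $B_j$ denote block $j$, and let $\bmm_j,\bH_j,\bze_j$ be its anchor, gradient sum and value of $\bze$. Define
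$$
E_j=\sum_{t\in B_j}\nm{\bx_t-\bar{\bu}}^2\leq9b,\qquad E=\sum_{j=j_0-1}^{j_1}E_j .
$$
Jensen's inequality gives $b\nm{\bmm_j-\bar{\bu}}^2\leq E_{j-1}$. We write
$$
\sum_{t\in I'}\ip{\bh_t}{\bx_t-\bar{\bu}}
=\underbrace{\sum_{j=j_0}^{j_1}\sum_{t\in B_j}\ip{\bh_t}{\bx_t-\bmm_j}}_{\Xi_1}
+\underbrace{\sum_{j=j_0}^{j_1}\ip{\bH_j}{\bmm_j-\bar{\bu}}}_{\Xi_2}.
$$

\subsection{Analyzing $\Xi_1$}

The wealth $F$ is at least $1$ at the first round of $I'$ and at most $2T$ after its last round. Injections only increase it. Thus the product of the factors $1+c\ip{\bh_t}{\bx_t-\bmm_j}$ over $I'$ is at most $2T$. Taking logarithms,
\begin{align*}
\Xi_1&\leq\frac{\ln(2T)}{c}+c\sum_{j=j_0}^{j_1}\sum_{t\in B_j}\nm{\bx_t-\bmm_j}^2\\
&\leq\frac{\ln(2T)}{c}+2c\sum_{j=j_0}^{j_1}(E_j+E_{j-1})\leq\frac{\ln(2T)}{c}+4cE .
\end{align*}

\subsection{Analyzing $\Xi_2$}

An \textit{epoch} of learner $k$ is a set of block indices $\{i2^k,\ldots,(i+1)2^k-1\}$. When an epoch ends and block $j$ begins, line \ref{ln:carry} passes its whole weight to a new epoch. The new epoch belongs to learner $k+1$ if $\nu(j)>k$, and to learner $k$ if $\nu(j)=k$.

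Let $J_1$ be the epoch of learner $1$ that starts at $j_0$, and let $J_{i+1}$ be the epoch that receives the weight of $J_i$. We stop at the epoch $J_m$ containing $j_1$ and truncate it there. These epochs partition $\{j_0,\ldots,j_1\}$. If $\nu(j)=k$, then $\nu(j+2^k)>k$. Hence each learner occurs at most twice, and $m\leq2b$.

For $j\in J_i$, let $s^{(j)}$ be the value $s_k$ computed after block $j$ by the learner that owns $J_i$. Let $n^{(i)}$ and $\bth^{(i)}$ be its count and iterate at the start of $J_i$. Since $|J_i|\leq2n^{(i)}$, the factors $\frac{n_k+1}{n_k+2}$ over this epoch have product at least $\frac{n^{(i)}+1}{3n^{(i)}+1}\geq\frac13$. The weight at the start of $J_1$ is at least $1$. The weight at the start of $J_{i+1}$ is at least the final weight of $J_i$. The final weight of $J_m$ is at most $2T$, by Lemma \ref{lem:wealth}. Therefore
\begin{equation}
\label{eq:chain}
\sum_{j=j_0}^{j_1}s^{(j)}\leq\ln(2T)+2b\ln3 .
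\end{equation}

For $\bth'=(n\bth+\bze)/(n+1)$, we have the identity
$$
\frac{n}{n+1}\nm{\bth-\bze}^2=\nm{\bar{\bu}-\bze}^2+n\nm{\bth-\bar{\bu}}^2-(n+1)\nm{\bth'-\bar{\bu}}^2 .
$$
Summing it over an epoch gives
\begin{equation}
\label{eq:ftl}
\gamma\sum_{j\in J_i}\big(\nm{\bmm_j-\bze_j}^2-\nm{\bar{\bu}-\bze_j}^2\big)\leq\sum_{j\in J_i}s^{(j)}+\gamma n^{(i)}\nm{\bth^{(i)}-\bar{\bu}}^2 .
\end{equation}
By the definitions of $\bze_j$ and $\gamma$,
$$
\gamma\big(\nm{\bmm_j-\bze_j}^2-\nm{\bar{\bu}-\bze_j}^2\big)
=\frac{c}{8}\big(\ip{\bH_j}{\bmm_j-\bar{\bu}}-cb\nm{\bmm_j-\bar{\bu}}^2\big).
$$

It remains to bound the last term in \eqref{eq:ftl}. The point $\bth^{(i)}$ is the mean of $\bx_t$ over the $n^{(i)}$ blocks preceding $J_i$. For $i=1$, this window is block $j_0-1$. For $i>1$, it is contained in $J_{i-1}$, because $|J_{i-1}|\geq n^{(i)}$. The windows are thus disjoint, and Jensen's inequality gives
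$$
\sum_{i=1}^mbn^{(i)}\nm{\bth^{(i)}-\bar{\bu}}^2\leq E .
$$
We sum \eqref{eq:ftl} over $i$, multiply by $8/c$, and use \eqref{eq:chain} together with $\sum_jb\nm{\bmm_j-\bar{\bu}}^2\leq E$. The result is
$$
\Xi_2\leq\frac{8}{c}\big(\ln(2T)+2b\ln3\big)+2cE .
$$

\subsection{Combining $\Xi_1$ with $\Xi_2$}

We have $\sum_{t\in I'}\nm{\bx_t-\bar{\bu}}^2=E-E_{j_0-1}\geq E-9b$ and $6c\leq1/9$. Hence
$$
\sum_{t\in I'}\Big(\ip{\bh_t}{\bx_t-\bar{\bu}}-\frac19\nm{\bx_t-\bar{\bu}}^2\Big)
\leq\frac{9\ln(2T)+16b\ln3}{c}+b=O(\ln T).
$$
By \eqref{eq:sur2} and $3GD=6G^2/\sigma$, the regret on $I'$ is $O(\frac{G^2}{\sigma}\ln T)$. The rounds in $I\setminus I'$ add at most $3bG^2/(2\sigma)$, which has the same order. \qed

\section{Proof of Theorem \ref{thm:experts}}

Each copy of LB takes $O(1)$ time per round. By construction, $r_{t,i}\geq\delta_{t,i}$ and $|r_{t,i}|\leq|\delta_{t,i}|\leq1$. If $z_{t,i}\leq0$, then $r_{t,i}z_{t,i}\leq0$. The choice of $\mathbf{p}_t$ therefore gives
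$$
\sum_{i=1}^Nr_{t,i}z_{t,i}\leq\sum_{i:z_{t,i}>0}\delta_{t,i}z_{t,i}=0 .
$$
So the cumulative gains of the $N$ copies have a nonpositive sum at all times. By Lemma \ref{lem:lb}, each of them is at least $-\frac43$, and hence each is at most $\frac43(N-1)$. We apply the second part of Lemma \ref{lem:lb} to copy $i$ with $y_t=1$ and $Q=0$. The choices $\bar{V}=V_{I,i}$ and $\bar{V}=|I|$ give the two bounds on an interval.

Finally, consider a sequence of experts whose constant pieces have lengths $\tau_1,\ldots,\tau_M$. The entropy of $(\tau_j/T)_{j\in[M]}$ is at most $\ln M$. By the Cauchy--Schwarz inequality,
$$
\sum_{j=1}^M\sqrt{\tau_j\Big(1+\ln\frac{NT}{\tau_j}\Big)}
\leq\sqrt{M\sum_{j=1}^M\tau_j\Big(1+\ln\frac{NT}{\tau_j}\Big)}
\leq\sqrt{MT(1+\ln(NM))},
$$
which proves the last statement. \qed

\end{document}
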